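\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asu}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\title{An error bound beyond the Group Lasso for ill-conditioned designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study L2 estimation of a regression vector supported on $s$ out of $G$ groups, of total size $m$, under a restricted eigenvalue condition with constant $\kappa$. Known bounds for the Group Lasso scale as $(m+s\log(G/s))/(n\kappa^2)$. For Gaussian noise, we construct a polynomial-time estimator whose squared error is at most $m/(n\kappa)+\sqrt{sm}/(n\kappa^2)$, up to constants and to logarithmic factors in the second term. The bound is never worse than the Group Lasso bound. It equals the minimax rate $m/(n\kappa)$ once $m/s\ge\kappa^{-2}\log^3(2p)$, where $p$ is the number of variables. We also show that no tuning of the Group Lasso reaches this rate, and that statistical query algorithms cannot avoid the second term.
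\end{abstract}

\section{Introduction}

Let $X\in\mathbb{R}^{n\times p}$ be a deterministic matrix, and suppose that we observe
\begin{equation}\label{model}
y=X\beta^*+\sigma\xi,\qquad \xi\sim N(0,I_n),
\end{equation}
with $\sigma$ known. The coordinates are partitioned into $G$ groups of sizes $n_1,\dots,n_G$. Given integers $1\le s\le G$ and $s\le m\le p$, we put
\[
d=m/s,\qquad \mathcal U=\Big\{U\subset\{1,\dots,G\}:\ |U|\le s,\ \sum_{g\in U}n_g\le m\Big\},
\]
and we assume that the set $S$ of groups on which $\beta^*$ is nonzero belongs to $\mathcal U$. Subscripts $g$ and $U$ denote restriction to a group and to a set of groups. We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_{2,1}=\sum_g\|z_g\|$, and $\lesssim$ for an inequality up to an absolute constant. The standard estimator in this model is the Group Lasso \cite{YL}, which solves
\begin{equation}\label{GL}
\min_{b\in\mathbb{R}^p}\ \frac1n\|y-Xb\|^2+\lambda\|b\|_{2,1}.
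\end{equation}
When every group has size one, it is the Lasso.

\paragraph{Existing work on statistical performance}
Early error bounds for the Group Lasso appear in \cite{HZ,LPVT}. Under a restricted eigenvalue condition with constant $\kappa\le1$, Dedieu \cite[Theorem 2]{D} bounds its squared L2 error, with probability $1-\delta$, by a multiple of
\begin{equation}\label{old}
\frac{\sigma^2}{n}\cdot\frac{\gamma m+s\log(eG/s)\log(1/\delta)}{\kappa^2},
\end{equation}
where $\gamma\ge1$ and $\gamma m$ is at least the total size of the $s$ largest groups. Sharper dependence on $\delta$ is known from the methods of \cite{BLT,BLT2}. The factor $\log(G/s)$ is also obtained in \cite{BK} for equal groups and in \cite{LZY} for doubly sparse signals. Two-sided bounds for the Lasso with random design are proved in \cite{LS}. Greedy methods have better guarantees when the active groups are strong \cite{Q}.

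Without a condition on signal strength, the polynomial-time guarantees that we know under a restricted eigenvalue condition all contain the term $m/\kappa^2$. By contrast, exhaustive least squares over $\mathcal U$ has squared error of order at most $\sigma^2(m+s\log(eG/s))/(n\kappa)$, by a union bound; see \cite{RT} for related prediction bounds. Some loss from ill-conditioning is expected. Bellec \cite{B} proves this for the prediction error of the Lasso, and \cite{ZWJ,KKMR,BDT} give evidence of computational barriers for prediction under ordinary sparsity.

\bigskip
\noindent{\bf What this paper is about:} We show that the leading term $m/\kappa^2$ can be avoided in polynomial time. Under the design assumptions of \cite{D}, Theorem \ref{main} replaces \eqref{old} with
\[
\frac{\sigma^2}{n}\left[\frac m\kappa+\frac{\min\big(m,\sqrt{sm\,\ell^3}\big)+s\log(eG/s)+\log(1/\delta)}{\kappa^2}\right],\qquad \ell=\log(2p/\delta).
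\]
We assume no upper bound on sparse eigenvalues and nothing about signal strength, and the estimator does not use $\kappa$. Theorem \ref{lower} gives lower bounds for both terms.

The penalty of the Group Lasso has to exceed the noise level of an inactive group, which is of order $\sqrt d$. The resulting bias is then amplified by $1/\kappa$. However, the noise energy of a group is predictable to within about $\sqrt d$, so centering it permits a penalty of order $d^{1/4}$. The difficulty is that the centered criterion is not convex. We search through it in about $s/\kappa$ data-dependent steps, each of which may bias the later statistics. A union bound over the search paths would cost a factor $\sqrt{s/\kappa}$. Our main tool, Lemma \ref{tests}, avoids this cost: after a small randomization, all decisions of the search agree approximately with those of a \emph{noiseless} search run on a single vector close to $X\beta^*$.

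Several ingredients are borrowed. These are the representation of the Group Lasso by group-wise ridge penalties \cite{Bach}, non-convex selection of such penalties \cite{ABCP}, centered chi-square tests \cite{Bar}, and greedy search with decreasing thresholds \cite{BV}. We also use noisy threshold tests \cite{Dw}, and logistic randomization and Gaussian data splitting \cite{TT}.

\section{Statistical analysis}

\subsection{L2 bound on the groups}
Our first assumption is Assumption 1.2 of \cite{D}.
\begin{asu}\label{A1}
For every group $g$, $\|X_g\|_{\op}^2\le n$.
\end{asu}

\subsection{Restricted eigenvalue condition}
The second is Assumption 2.2 of \cite{D}, with the cone used there for $\alpha=2$.
\begin{asu}\label{A2}
There is $\kappa>0$ such that $\|Xz\|^2\ge n\kappa\|z\|^2$ whenever, for some set $J$ of at most $s$ groups,
\[
\|z_{J^c}\|_{2,1}\le2\|z_J\|_{2,1}+\sqrt s\,\|z_J\|.
\]
\end{asu}
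Together they imply that $\kappa\le1$ and that $X_U$ is injective for each $U\in\mathcal U$.

\subsection{The estimator}\label{est}
Replace $(X,y,\beta^*)$ by $(X/\sqrt n,\,y/\sigma,\,\sqrt n\beta^*/\sigma)$ and project $y$ on the column span of $X$. In this \emph{normalized model}, $y\sim N(X\beta^*,I_q)$ with $q\le p$, and the factor $n$ disappears from both assumptions. We use this model here, in Section \ref{conesec} and in the proofs of the upper bounds.

The construction involves two absolute constants, a small $\ve\le1/16$ and a large $K$, chosen in this order in Appendix \ref{appB}. For $\delta\in(0,1/2]$, define
\[
\ell=\log(2p/\delta),\qquad \lambda^2=K\sqrt{d\ell^3},\qquad w_g=1+\tfrac14\sqrt{n_g/d},\qquad \|z\|_w=\sum_gw_g\|z_g\|.
\]

\paragraph{Ridge fits.} For $U\in\mathcal U$ and $\eta\in[0,\infty)^G$ vanishing on $U$, consider
\begin{equation}\label{ridge}
\min_b\ \|v-Xb\|^2+\sum_{g\notin U}w_g^2\|b_g\|^2/\eta_g,
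\end{equation}
where $b_g=0$ is imposed if $g\notin U$ and $\eta_g=0$. The minimizer is a linear function $L_\eta v$ of $v$. Let $P$ be the projector on the orthogonal complement of the span of $X_U$, and let $Z_g=PX_g/w_g$. The minimum equals $v^TR_\eta v$, where
\[
R_\eta=P\Big(I+\sum_g\eta_gZ_gZ_g^T\Big)^{-1}P .
\]

\paragraph{The procedure $\textsc{Greedy}(Y,U)$.} Put $\lambda_j=(1+\ve)^j\lambda$, and let $j_0$ be the least integer with $\lambda_{j_0}\ge2p^3\lambda$. Start from $\eta=0$ and go through the levels $j=j_0,\dots,0$.

At level $j$, scan the groups $g\notin U$ in order. For each of them, form $Q=R_\eta-R_{\eta+\ve e_g}$, where $e_g$ is the $g$th coordinate vector. Draw a fresh standard logistic variable $\zeta$, and accept $g$ if
\[
Y^TQY-\tr Q>\ve\lambda_j^2\Big(1+\frac{\ve\zeta}{80\ell}\Big).
\]
After an acceptance, add $\ve$ to $\eta_g$ and restart the scan. A full scan without acceptance ends the level. Return $\eta$ at the end of level $0$, or after $p^6$ tests if that comes first.

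\paragraph{The estimator $\hat\beta$.} Let $r_0=\lceil\log_2p\rceil$ and $\sigma_r=2^{r+1}$. Split $y$ into independent vectors $Y^\circ\sim N(X\beta^*,4I)$ and $Y_r,Y_r'\sim N(X\beta^*,\sigma_r^2I)$ for $0\le r\le r_0$. To do this, add to copies of $y$ Gaussian vectors with joint covariance $(D-\mathbf 1\mathbf 1^T)\otimes I$, where $D$ is the diagonal matrix of the desired variances. This is a valid covariance because $\tr D^{-1}\le1$. Then proceed as follows.
\begin{enumerate}
\item Compute a minimizer $\tilde\beta$ of $\frac12\|Y^\circ-Xb\|^2+2\lambda_G\|b\|_w$, where
\[
\lambda_G=80\sqrt{d+\log(eG/s)+s^{-1}\log(2/\delta)} .
\]
If $d<K\ell^3$, return $\tilde\beta$. Otherwise let $U$ maximize $\|\tilde\beta_U\|^2$ over $\mathcal U$.
\item For $r=r_0,\dots,0$, compute $\eta=\textsc{Greedy}(Y_r/\sigma_r,U)$, $L=L_\eta$ and $\hat b=LY_r'$. Then replace $U$ by a maximizer over $U'\in\mathcal U$ of $\sum_{g\in U'}\big(\|\hat b_g\|^2-\sigma_r^2\|L_g\|_F^2\big)$, where $L_g$ consists of the rows of $L$ in group $g$.
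\item Return the last $\hat b$.
\end{enumerate}
Each maximization over $\mathcal U$ is a knapsack problem, which dynamic programming solves in $O(Gsm)$ operations. The estimator therefore costs one Group Lasso and polynomially many matrix operations.

\subsection{Cone condition}\label{conesec}
The next theorem shows that the bias of the selected ridge fit behaves like the error of a noiseless Group Lasso with the small penalty $\lambda$. Throughout, $J(z)$ denotes a set of $s$ groups on which $\|z_g\|$ is largest.

\begin{theorem}\label{cone}
Let $\ve\in(0,1/16]$ and let $K$ be large enough in terms of $\ve$. Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $d\ge K\ell^3$. Fix $U\in\mathcal U$ such that $B:=\|\beta^*_{U^c}\|_w+\lambda\le p^3\lambda$. Let $Y\sim N(X\beta^*,I_q)$, $\eta=\textsc{Greedy}(Y,U)$, $h=L_\eta X\beta^*-\beta^*$ and $J=J(h)$. With probability at least $1-8e^{-8\ell}$,
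\[
\|\eta\|_1\le\frac{3B}\lambda,\qquad \|Xh\|^2\le4\lambda B,\qquad
\|h_{J^c}\|_{2,1}\le2\|h_J\|_{2,1}+\tfrac14\sqrt s\,\|h_J\|+11\ve B .
\]
\end{theorem}
Appendix \ref{appA} contains the proof.

\subsection{Upper bounds for L2 estimation}
We now return to the original scale of \eqref{model}.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with $\kappa\ge1/p$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$,
\begin{equation}\label{new}
\|\hat\beta-\beta^*\|^2\lesssim\frac{\sigma^2}{n}\left[\frac m\kappa+\frac{\min\big(m,\sqrt{sm\,\ell^3}\big)+s\log(eG/s)+\log(1/\delta)}{\kappa^2}\right].
\end{equation}
\end{theorem}

\begin{cor}\label{expect}
Under the same assumptions, a polynomial-time variant $\hat\beta'$ of $\hat\beta$ satisfies
\[
\E\|\hat\beta'-\beta^*\|^2\lesssim\frac{\sigma^2}{n}\left[\frac m\kappa+\frac{\min\big(m,\sqrt{sm\log^3(2p)}\big)+s\log(eG/s)}{\kappa^2}\right].
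\]
In particular, $\E\|\hat\beta'-\beta^*\|^2\lesssim\sigma^2m/(n\kappa)$ when $d\ge\kappa^{-2}\log^3(2p)$.
\end{cor}
The proofs are in Appendices \ref{appB} and \ref{appC}.

\paragraph{Discussion:} Up to constants, \eqref{new} never exceeds \eqref{old}. It has no factor $\gamma$, and $\log(1/\delta)$ no longer multiplies $s\log(eG/s)$. The main gain is in the dependence on $\kappa$. When $d\ge\ell^3$, the bound is smaller than $\sigma^2m/(n\kappa^2)$ by a factor of order $\min(1/\kappa,\sqrt{d/\ell^3})$.

The excluded range $\kappa<1/p$ is easy. In the normalized model, minimize $\|b\|_{2,1}$ subject to $\|y-Xb\|\le\sqrt q+\sqrt{2\log(1/\delta)}$. With probability $1-\delta$ the vector $\beta^*$ is feasible, so the error lies in the cone of Assumption \ref{A2}. Its square is then $\lesssim(p+\log(1/\delta))/\kappa$, which is within \eqref{new}.

Our result has some limitations. It needs Gaussian noise of known variance, whereas \cite{D} allows sub-Gaussian noise. It uses the cone for $\alpha=2$, whereas \cite{D} also allows narrower cones at the price of larger constants. As in \cite{D}, the tuning depends on $s$ and $m$. We have not tried to make the constants practical.

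\subsection{Lower bounds}
Part of the next theorem concerns statistical query algorithms \cite{F}. Such an algorithm accesses the law of one observation $(x,y)$ through the oracle $\mathrm{VSTAT}(n)$. Given a function $\phi$ with values in $[0,1]$ and mean $\bar\phi$, the oracle may return any number within $\max\big(1/n,\sqrt{\bar\phi(1-\bar\phi)/n}\big)$ of $\bar\phi$.

\begin{theorem}\label{lower}
Let every group have size $d$, let $m=sd$, and let $0<\kappa\le1/2$.
\begin{itemize}
\item[(a)] Suppose that $s$ is even, $G\ge s+s/\kappa^2$ and $n\ge p$. There is a design satisfying Assumptions \ref{A1} and \ref{A2} on which every estimator has worst-case mean squared error at least $\sigma^2m/(2n\kappa)$. On this design there is a $\beta^*$ such that, with probability at least $1/4$, the Group Lasso \eqref{GL} has squared error at least $\sigma^2m/(64n\kappa^2)$ simultaneously for all values of its tuning parameter.
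\item[(b)] There are absolute constants $c,C>0$ with the following property. Let $G\ge s^2$, $N\ge1$ and $u=\log(nN)$, and suppose that
\[
C(m+s\log G)/\kappa\le n\le c\,sm/u^2 .
\]
Then there is a finite family of Gaussian random design models, each with $S\in\mathcal U$, in which $n$ independent rows satisfy Assumption \ref{A1}, and Assumption \ref{A2} with constant $\kappa/16$, with probability at least $0.9$. For every algorithm making at most $N$ queries, there are a model in the family and a $\mathrm{VSTAT}(n)$ oracle for which its squared error is at least $c\,\sigma^2\sqrt{sm}/(n\kappa^2u)$ with probability at least $1/2$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{appD}. Part (a) uses the noise barrier and the large signal bias of \cite{B}. Part (b) uses negatively spiked covariances, as in \cite{KKMR,BDT}, and the correlation argument of \cite{F}. It is a lower bound in the statistical query model only, not for all polynomial-time estimators.

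\paragraph{Comparison for group-sparse signals:}
Ignore logarithms and the factor $\sigma^2s/n$. The worst-case squared error of the Group Lasso is then $d/\kappa^2$, and our bound is $d/\kappa+\sqrt d/\kappa^2$. \textbf{(i)} For $d=1$ the two agree. Theorem \ref{lower}(b) shows that statistical query algorithms with polynomially many queries cannot improve on the Lasso when $1/\kappa\ll s$. \textbf{(ii)} For $1\ll d\le\kappa^{-2}$ we gain a factor $\sqrt d$, which matches the same lower bound. \textbf{(iii)} For $d\ge\kappa^{-2}$ we gain the full factor $1/\kappa$, and no estimator has a better guarantee under Assumptions \ref{A1} and \ref{A2}. The optimal power of the logarithm remains open.

\appendix
\section{Proof of Theorem \ref{cone}}\label{appA}

In the proofs, $C$ denotes absolute constants that depend neither on $\ve$ nor on $K$. We use two standard facts.
\begin{itemize}
\item[(F1)] Let a probability density be proportional to $e^{-V}$, with $\nabla^2V\succeq cI$ and $c>0$. Then every $1$-Lipschitz function $F$ satisfies $\operatorname{Var}F\le1/c$ and $\PP(|F-\E F|>v)\le2e^{-cv^2/2}$ \cite[Chapters 4 and 5]{BGL}.
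\item[(F2)] If $H$ is a fixed symmetric matrix and $A$ is a random one, then $\E\tr e^{H+A}\le\tr\exp(H+\log\E e^A)$ \cite[Corollary 3.3]{Tr}.
\end{itemize}

\begin{lemma}\label{tests}
For each $\ve\in(0,1/2)$ there is $K_\ve$ with the following property. Let $Y\sim N(\mu,I_q)$, $d\ge1$, $N\ge1$ and $x\ge\log(3Nq)$. Let $\zeta_1,\dots,\zeta_N$ be independent standard logistic variables, independent of $Y$, and let
\[
a_i=\mathbf 1\{Y^TQ_iY-\tr Q_i>\theta_i+\tau_i\zeta_i\},\qquad \tau_i=\frac{\ve\theta_i}{10x},
\]
where $(Q_i,\theta_i)$ is a function of $a_1,\dots,a_{i-1}$. Suppose that, for every outcome $a\in\{0,1\}^N$,
\[
0\preceq Q_i\preceq I,\qquad\tr Q_i\le d,\qquad\theta_i\ge K_\ve\sqrt{dx^3},\qquad\sum_ia_iQ_i\preceq I .
\]
Then, with probability at least $1-8e^{-x}$, the vector $\bar\mu=\E[Y\mid a]$ satisfies $\|\bar\mu-\mu\|^2\le2x(1+\sum_ia_i)$ and, for all $i$,
\[
a_i=1\ \Rightarrow\ \bar\mu^TQ_i\bar\mu\ge(1-\ve)\theta_i,\qquad\quad a_i=0\ \Rightarrow\ \bar\mu^TQ_i\bar\mu\le(1+\ve)\theta_i .
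\]
\end{lemma}

\begin{proof}
Put $M=\ve K_\ve/10$ and $\tau=M\sqrt{dx}$, so that $\tau_i\ge\tau\ge M$. We take $M$ large in terms of $\ve$. Write $\PP_a$ and $\E_a$ for conditioning on $a$, and let $\Sigma$ be the conditional covariance of $Y$. Define
\[
T_i(y)=y^TQ_iy-\tr Q_i,\qquad \pi_i(y)=\frac1{1+e^{-(T_i(y)-\theta_i)/\tau_i}},
\]
\[
\bar\pi_i=\E_a\pi_i(Y),\qquad \nu_i=\bar\mu^TQ_i\bar\mu,\qquad\omega=\|\Sigma-I\|_{\op}.
\]
The main task is to show that $\omega$ is small.

\emph{Step 1: the conditional law is strongly log-concave.} Given $Y=y$, the outcome $a$ has probability $\prod_i\pi_i^{a_i}(1-\pi_i)^{1-a_i}$. Hence $Y$ has conditional density proportional to $e^{-V}$, where
\begin{equation}\label{hess}
\nabla^2V(y)=I+\sum_i\frac{2(\pi_i-a_i)}{\tau_i}Q_i+\sum_i\frac{4\pi_i(1-\pi_i)}{\tau_i^2}Q_iyy^TQ_i\succeq\Big(1-\frac2\tau\Big)I\succeq\frac12I .
\end{equation}
By (F1), $\Sigma\preceq(1+4/\tau)I\preceq2I$. Now apply (F1) to $F=\|Q_i^{1/2}Y\|$. We have $\E_aF^2=\nu_i+\tr(Q_i\Sigma)\le\nu_i+2d$ and
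\[
|F^2-\E_aF^2|\le2(\E_aF)\,|F-\E_aF|+(F-\E_aF)^2+2 .
\]
So for each $u>0$, with $\PP_a$-probability at least $1-2e^{-u}$,
\begin{equation}\label{conc}
|T_i(Y)-\nu_i|\le\omega d+4\sqrt{(\nu_i+2d)u}+4u+2 .
\end{equation}

\emph{Step 2: a bound on the acceptance probabilities.} Given $Y$ and $a_1,\dots,a_{i-1}$, the matrix $e^{-a_iQ_i}$ has mean $I-\pi_i(I-e^{-Q_i})\preceq e^{-\pi_iQ_i/2}$. By (F2), the sequence $\tr\exp\sum_{i\le k}(\pi_i/2-a_i)Q_i$ is a supermartingale given $Y$. Since $\sum_ia_iQ_i\preceq I$, it follows that
\[
\E\exp\Big(\tfrac12\Big\|\sum_i\pi_i(Y)Q_i\Big\|_{\op}\Big)\le eq\le e^x.
\]
The conditional Jensen inequality and Markov's inequality give, with probability at least $1-e^{-x}$,
\begin{equation}\label{comp}
\Big\|\sum_i\bar\pi_iQ_i\Big\|_{\op}\le4x .
\end{equation}

\emph{Step 3: the conditional covariance is close to $I$.} Fix $a$ satisfying \eqref{comp}. Integration by parts gives $\E_a[(Y-\bar\mu)\nabla V^T]=I$ and $\E_a[\nabla V\nabla V^T]=\E_a\nabla^2V$. The second moment matrix of $Y-\bar\mu-\nabla V(Y)$ is positive semidefinite, so $I-\Sigma\preceq\E_a\nabla^2V-I$.

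Take a unit vector $v$ and put $c_i=v^TQ_iv\le1$. Then $\sum_ic_i\bar\pi_i\le4x$. Indices with $c_i=0$ contribute nothing below. For the other indices, $D_i=v^TQ_i(Y-\bar\mu)/\sqrt{c_i}$ is centered and $1$-Lipschitz in $Y$, and $(v^TQ_iY)^2\le2c_i(\nu_i+D_i^2)$. Therefore \eqref{hess} gives
\begin{equation}\label{CR}
1-v^T\Sigma v\le\frac{8x}\tau+\sum_i\frac{8c_i}{\tau_i^2}\Big(\nu_i\,\E_a[\pi_i(1-\pi_i)]+\E_a[\pi_iD_i^2]\Big).
\end{equation}
By (F1), $\E_a[\pi_iD_i^2]\le4x\bar\pi_i+\E_a(D_i^2-4x)_+\le4x\bar\pi_i+8e^{-x}$. We claim also that
\begin{equation}\label{meanpart}
\nu_i\,\E_a[\pi_i(1-\pi_i)]\le8(\theta_i+\omega d)\bar\pi_i+12\tau_ie^{-x}.
\end{equation}
This is clear if $\nu_i\le8(\theta_i+\omega d)$. Otherwise, apply \eqref{conc} with $u=\nu_i/(4\tau_i)\ge2x$. Since $\nu_i\ge\tau_i\ge\tau$, the right side of \eqref{conc} is at most
\[
\nu_i\Big(\tfrac18+2\sqrt{1/M+2/M^2}+3/M\Big)\le\nu_i/2 .
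\]
Thus, outside an event of $\PP_a$-probability $2e^{-u}$, we have $T_i-\theta_i\ge\nu_i/4$ and hence $1-\pi_i\le e^{-u}$. It follows that $\nu_i\E_a(1-\pi_i)\le12\tau_iue^{-u}\le12\tau_ie^{-x}$, which proves \eqref{meanpart}.

Insert these bounds in \eqref{CR}, and use $Ne^{-x}\le1$ and $\theta_i/\tau_i^2\le10x/(\ve\tau)$. Together with $\Sigma\preceq(1+4/\tau)I$, this yields
\[
\omega\le\frac{Cx^2}{\ve\tau}+\frac{256\,dx}{\tau^2}\,\omega=\frac{Cx^2}{\ve\tau}+\frac{256}{M^2}\,\omega .
\]
The last term can be absorbed on the left. Since $\theta_i\ge10x\tau/\ve$, we conclude that $\omega d\le C\theta_i/M^2$ for every $i$.

\emph{Step 4: the tests.} Apply \eqref{conc} with $u=2x$ and take a union bound over $i$. Note that $4\sqrt{2x\nu_i}\le\ve\nu_i/10+80x/\ve$ and $\theta_i\ge10M\sqrt{dx^3}/\ve$. For $M$ large, outside a further event of probability $2e^{-x}$, we obtain
\[
|T_i(Y)-\nu_i|\le\tfrac\ve{10}(\nu_i+\theta_i)\quad\text{for all }i .
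\]
Outside another event of probability $2e^{-x}$, every $|\zeta_i|$ is at most $2x$, so that $|\tau_i\zeta_i|\le\ve\theta_i/5$. Then $a_i=1$ implies $(1+\frac\ve{10})\nu_i\ge(1-\frac{3\ve}{10})\theta_i$, and $a_i=0$ implies $(1-\frac\ve{10})\nu_i\le(1+\frac{3\ve}{10})\theta_i$. The two stated implications follow.

\emph{Step 5: the conditional mean.} Let $|a|=\sum_ia_i$. The outcomes with $\PP(a)<e^{-x}N^{-|a|}$ have total probability at most $e^{-x}(1+1/N)^N\le3e^{-x}$. For $v=\bar\mu-\mu$, Jensen's inequality gives
\[
e^{\|v\|^2}\le\E_ae^{v^T(Y-\mu)}\le e^{\|v\|^2/2}/\PP(a).
\]
So every other outcome has $\|v\|^2\le2x(1+|a|)$. The exceptional probabilities add up to at most $8e^{-x}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
Write $R=R_\eta$. By the Woodbury identity, the matrix tested for group $g$ is
\[
Q=\ve RZ_g(I+\ve Z_g^TRZ_g)^{-1}Z_g^TR .
\]
Since $0\preceq R\preceq I$ and $\|Z_g\|_{\op}\le1$, we have
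\[
\frac\ve{1+\ve}RZ_gZ_g^TR\preceq Q\preceq I,\qquad \tr Q\le\ve n_g/w_g^2\le16\ve d\le d .
\]
The accepted matrices telescope to $R_0-R_\eta\preceq I$. Pad the run with tests having $Q=0$ until there are $N=p^6$ tests. For $K$ large, Lemma \ref{tests} applies with $\mu=X\beta^*$, $x=8\ell$ and thresholds $\ve\lambda_j^2$. We work on its event, on which no padding test is accepted.

Let $t$ be the final value of $\|\eta\|_1$, so that there are $t/\ve$ acceptances. Put $B_0=\|\beta^*_{U^c}\|_w$ and $\Gamma=\ve\lambda^2(1+t)$. As $\lambda^2\ge K\ell$, for $K$ large we have
\[
\|\bar\mu-\mu\|^2\le16\ell(1+t/\ve)\le\ve\Gamma .
\]

We follow the quantity $f=\bar\mu^TR_\eta\bar\mu$ along the run. Let $f_j$ be its value at the end of a completed level $j$. At that time every $g\notin U$ has just been rejected, so $\|Z_g^TR\bar\mu\|\le(1+\ve)\lambda_j$. Since $P\mu=\sum_{g\notin U}w_gZ_g\beta^*_g$,
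\[
f_j=\mu^TR\bar\mu+(\bar\mu-\mu)^TR\bar\mu\le(1+\ve)\lambda_jB_0+\sqrt{\ve\Gamma f_j}\le(1+\ve)\lambda_jB_0+\ve f_j+\Gamma/4 .
\]
Therefore
\begin{equation}\label{level}
f_j\le(1+3\ve)\lambda_jB_0+\Gamma .
\end{equation}
For $j>j_0$, define $f_j$ to be the initial value $\|P\bar\mu\|^2\le2B_0^2+2\ve\Gamma$. These values also satisfy \eqref{level}, because $\lambda_j\ge2B_0$.

Suppose that the run stops in level $i$, and let $f_i$ be the final value of $f$. Each acceptance at level $j$ lowers $f$ by at least $(1-\ve)\ve\lambda_j^2$. Summation by parts gives
\[
(1-\ve)t\le\sum_{j\ge i}\frac{f_{j+1}-f_j}{\lambda_j^2}=-\frac{f_i}{\lambda_i^2}+\sum_{j>i}f_j\big(\lambda_{j-1}^{-2}-\lambda_j^{-2}\big).
\]
Now use \eqref{level}, the identity $\sum_{j>i}\lambda_j(\lambda_{j-1}^{-2}-\lambda_j^{-2})=(2+\ve)/\lambda_i$, and the definition of $\Gamma$. We get
\begin{equation}\label{pot}
f_i+(1-2\ve)\lambda_i^2t\le(2+8\ve)\lambda_iB_0+\ve\lambda^2 .
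\end{equation}
As $\ve\le1/16$, this implies $1+t\le3B/\lambda$, which proves the first claim.

The number of tests made is thus at most $p(3p^3/\ve+j_0+1)$. This is less than $p^6$, since $p\ge d\ge K$. So the run is complete and $i=0$. By \eqref{pot},
\[
f_0+\lambda^2t\le2\lambda B_0+14\ve\lambda B\le3\lambda B .
\]
Moreover $\|\bar\mu-\mu\|^2\le3\ve^2\lambda B$, so $\mu^TR_\eta\mu\le(\sqrt{f_0}+\|\bar\mu-\mu\|)^2\le f_0+7\ve\lambda B$.

Let $b=L_\eta\mu=\beta^*+h$. Recall that $\mu^TR_\eta\mu$ is the value of \eqref{ridge} at $v=\mu$, and that $w_g^2\|b_g\|^2/\eta_g+\lambda^2\eta_g\ge2\lambda w_g\|b_g\|$. Hence
\[
\|Xh\|^2+2\lambda\|b_{U^c}\|_w\le\mu^TR_\eta\mu+\lambda^2t\le2\lambda\|\beta^*_{U^c}\|_w+22\ve\lambda B .
\]
This gives $\|Xh\|^2\le4\lambda B$. By the triangle inequality it also gives $\|h_{(S\cup U)^c}\|_w\le\|h_S\|_w+11\ve B$. For any $z$, the Cauchy--Schwarz inequality yields
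\begin{equation}\label{wS}
\|z_S\|_w\le\|z_S\|_{2,1}+\tfrac14\sqrt s\,\|z_S\|\le\tfrac54\sqrt s\,\|z_S\| .
\end{equation}
Since $J$ holds the $s$ largest groups of $h$, we conclude that
\[
\|h_{J^c}\|_{2,1}\le\|h_{S^c}\|_{2,1}\le\|h_U\|_{2,1}+\|h_S\|_w+11\ve B\le2\|h_J\|_{2,1}+\tfrac14\sqrt s\,\|h_J\|+11\ve B .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

We first extend Assumption \ref{A2} to vectors that lie near the cone.

\begin{lemma}\label{near}
Let $J=J(z)$ and $\Delta\ge0$. If $\|z_{J^c}\|_{2,1}\le2\|z_J\|_{2,1}+\frac12\sqrt s\|z_J\|+\sqrt s\Delta$, then $\|z\|\le\kappa^{-1/2}\|Xz\|+4\Delta$.
\end{lemma}
\begin{proof}
If $\|z_J\|\ge2\Delta$, then Assumption \ref{A2} applies to $z$. Otherwise $\|z_{J^c}\|_{2,1}\le6\sqrt s\Delta$, and $\|z_g\|\le2\Delta/\sqrt s$ for all $g\notin J$. Hence $\|z\|^2\le4\Delta^2+12\Delta^2$.
\end{proof}

The next lemma controls the starting point. Its proof is standard and uses the concentration argument of \cite[Proposition 3.1]{BLT2}.

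\begin{lemma}\label{init}
Let $\tilde\beta$ be computed with any $\lambda_G\ge80\sqrt{d+\log(eG/s)}$. For each $x>0$, with probability at least $1-e^{-x}$,
\[
\|\tilde\beta-\beta^*\|\le C\Big(\frac{\lambda_G\sqrt s}\kappa+\frac x{\lambda_G\sqrt s}\Big).
\]
\end{lemma}
\begin{proof}
After dividing $Y^\circ$, $\tilde\beta$ and $\beta^*$ by $2$, the noise $\xi$ is standard and the penalty is $\lambda_G\|\cdot\|_w$. Let $u=\sqrt{2\log(eG/s)}$ and $\Xi=\sum_g(\|X_g^T\xi\|-\sqrt{n_g}-u)_+^2$. Gaussian concentration gives $\E\,\Xi\le2Ge^{-u^2/2}\le s$. Also, $\sqrt{n_g}+u\le w_g\lambda_G/18$. So, with probability at least $1/2$,
\[
\xi^TXz\le\Phi(z):=\tfrac1{18}\lambda_G\big(\|z\|_w+\sqrt s\|z\|\big)\quad\text{for all }z .
\]
The supremum of $\xi^TXz$ over $\{\Phi(z)\le1,\ \sqrt{2x}\|Xz\|\le1\}$ thus has median at most $1$. It is $(2x)^{-1/2}$-Lipschitz in $\xi$, so it is at most $2$ with probability at least $1-e^{-x}$. On that event, by homogeneity,
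\[
\xi^TXz\le2\Phi(z)+\tfrac14\|Xz\|^2+8x\quad\text{for all }z.
\]

Take $z=\tilde\beta-\beta^*$. Comparing the objective at $\tilde\beta$ and at $\beta^*$ gives
\[
\tfrac14\|Xz\|^2+\tfrac89\lambda_G\|z_{S^c}\|_w\le\tfrac{10}9\lambda_G\|z_S\|_w+\tfrac19\lambda_G\sqrt s\|z\|+8x .
\]
By \eqref{wS}, we get $\|Xz\|^2\le6\lambda_G\sqrt s\|z\|+32x$, and Lemma \ref{near} applies with $\Delta=\|z\|/8+9x/(\lambda_G\sqrt s)$. Hence $\|z\|\le2\kappa^{-1/2}\|Xz\|+72x/(\lambda_G\sqrt s)$. Solving for $\|z\|$ proves the claim, because $\sqrt{x/\kappa}$ is the geometric mean of the two terms in the statement.
\end{proof}

The last lemma bounds the variance of a ridge fit.

\begin{lemma}\label{var}
Let $U\in\mathcal U$, $t=\|\eta\|_1$ and $L=L_\eta$. Then $\|L\|_{\op}^2\le1/\kappa+16t/s$ and $\|L\|_F^2\le m/\kappa+32dt$.
\end{lemma}
\begin{proof}
Restrict to the groups in $\mathcal T=U\cup\{g:\eta_g>0\}$. Let $\Lambda$ be the diagonal penalty matrix in \eqref{ridge}, and let $H=X_{\mathcal T}^TX_{\mathcal T}+\Lambda$. For $z$ supported on $\mathcal T$,
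\[
\|z_{J(z)^c}\|_{2,1}\le\|z_{U^c}\|_{2,1}\le\sqrt{t\,z^T\Lambda z}.
\]
Lemma \ref{near} and the Cauchy--Schwarz inequality then give $\|z\|^2\le(1/\kappa+16t/s)\,z^THz$. Since $L=H^{-1}X_{\mathcal T}^T$, we have $LL^T\preceq H^{-1}$, and the first bound follows.

The diagonal block of $H^{-1}$ on $U$ has trace at most $m(1/\kappa+16t/s)=m/\kappa+16dt$. By the Schur complement formula, its block on $W=\mathcal T\setminus U$ is $(X_W^TPX_W+\Lambda_W)^{-1}\preceq\Lambda_W^{-1}$. The trace of this block is at most $\sum_g\eta_gn_g/w_g^2\le16dt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{init} with $x=\log(2/\delta)$ shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{start}
\|\tilde\beta-\beta^*\|^2\le C\big(m+s\log(eG/s)+\log(2/\delta)\big)/\kappa^2 .
\end{equation}
If $d<K\ell^3$, then $m\le\sqrt K\min(m,\sqrt{sm\ell^3})$ and we are done. Assume from now on that $d\ge K\ell^3$. The right side of \eqref{start} is then at most $Cm/\kappa^2$.

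\emph{One round.} Condition on the earlier rounds, so that $U$ is fixed, and rescale so that $\sigma_r=1$. Let $\rho=\|\beta^*_{U^c}\|$. By \eqref{wS}, $B\le\frac54\sqrt s\rho+\lambda$. Suppose that $B\le p^3\lambda$ and that the conclusion of Theorem \ref{cone} holds. Lemmas \ref{near} and \ref{var} give
\begin{equation}\label{round}
\|h\|\le2\sqrt{\lambda B/\kappa}+44\ve B/\sqrt s,\qquad s\lambda^2\|L\|_{\op}^2\le s\lambda^2/\kappa+48\lambda B .
\end{equation}

Write $\hat b=b+L\xi'$, where $b=\beta^*+h$ and $\xi'$ is a standard Gaussian vector independent of $L$. Let $\psi_g=\|\hat b_g\|^2-\|L_g\|_F^2$. For $A\succeq0$, we have $|\xi'^TA\xi'-\tr A|\le2\|A\|_F\sqrt u+2\|A\|_{\op}u$ with probability at least $1-2e^{-u}$ \cite[Lemma 1]{LM}. Apply this to $A=L_g^TL_g$ with $u=8\ell$, and bound $2b_g^TL_g\xi'$ by the Gaussian tail inequality. With probability at least $1-4Ge^{-8\ell}$,
\[
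\big|\psi_g-\|b_g\|^2\big|\le\tfrac12\|b_g\|^2+C\|L\|_{\op}^2\big(\sqrt{n_g\ell}+\ell\big)\quad\text{for all }g .
\]
Over any set in $\mathcal U$, the sum of $\sqrt{n_g\ell}+\ell$ is at most $s(\sqrt{d\ell}+\ell)\le2s\lambda^2$. The updated set $U^+$ satisfies $\sum_{g\in S\setminus U^+}\psi_g\le\sum_{g\in U^+\setminus S}\psi_g$, so
\[
\|b_{S\setminus U^+}\|^2\le3\|b_{U^+\setminus S}\|^2+Cs\lambda^2\|L\|_{\op}^2\le3\|h\|^2+Cs\lambda^2\|L\|_{\op}^2 .
\]

Let $\rho^+=\|\beta^*_{S\setminus U^+}\|\le\|b_{S\setminus U^+}\|+\|h\|$. Combine the last display with \eqref{round} and with the inequality $\sqrt{\lambda B/\kappa}\le\ve B/\sqrt s+\lambda\sqrt s/(\ve\kappa)$. This gives
\[
\max(\|h\|,\rho^+)\le C\ve\rho+C\lambda\sqrt s/(\ve\kappa).
\]
We now fix $\ve\le1/16$ so that $C\ve\le1/4$. Undoing the rescaling, we obtain
\begin{equation}\label{contr}
\max(\|h\|,\rho^+)\le\rho/4+C_1\sigma_r\lambda\sqrt s/\kappa,
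\end{equation}
where $C_1$ does not depend on $K$.

\emph{Induction.} We claim that $\rho\le C_2\sigma_r\lambda\sqrt s/\kappa$ at the start of round $r$, for a constant $C_2\ge4C_1$ that does not depend on $K$. The first set $U$ satisfies $\|\tilde\beta_{U^c}\|\le\|\tilde\beta_{S^c}\|$. Hence $\rho\le2\|\tilde\beta-\beta^*\|\le C\sqrt{sd}/\kappa$, and the claim holds for $r=r_0$ because $\sigma_{r_0}\lambda\ge\sqrt d$.

If the claim holds in round $r$, then the rescaled problem has
\[
B/\lambda\le\tfrac54C_2s/\kappa+1\le\tfrac54C_2p^2+1\le p^3,
\]
once $K\le p$ is large enough. So Theorem \ref{cone} applies. As $\sigma_{r-1}=\sigma_r/2$, inequality \eqref{contr} gives the claim for round $r-1$.

\emph{The last round.} For $r=0$ we obtain $\|h\|\lesssim\lambda\sqrt s/\kappa$ and $\|\eta\|_1\lesssim s/\kappa$. By Lemma \ref{var} and Gaussian concentration, with probability at least $1-e^{-8\ell}$,
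\[
\|L\xi'\|\le\|L\|_F+4\sqrt\ell\,\|L\|_{\op}\lesssim\sqrt{m/\kappa}.
\]
These implied constants do not depend on $K$. Since $\hat\beta-\beta^*=h+2L\xi'$, we conclude that
\[
\|\hat\beta-\beta^*\|^2\lesssim\frac m\kappa+\frac{s\lambda^2}{\kappa^2}=\frac m\kappa+\frac{K\sqrt{sm\ell^3}}{\kappa^2},
\]
and $\sqrt{sm\ell^3}\le m$ in the present case. The total failure probability is at most $\delta/2+(r_0+1)(9+4G)e^{-8\ell}\le\delta$. Returning to the original scale multiplies the bound by $\sigma^2/n$.
\end{proof}

\section{Proof of Corollary \ref{expect}}\label{appC}

\begin{proof}
Run the estimator with $\delta=p^{-6}/2$, so that $\ell\lesssim\log(2p)$, but with $\lambda_G=80\sqrt{d+\log(eG/s)}$. In the normalized model, put $\hat\beta'=\hat\beta$ if $\|\hat\beta-\tilde\beta\|\le p^3$, and $\hat\beta'=\tilde\beta$ otherwise. Integrating the tail bound of Lemma \ref{init} gives
\[
\big(\E\|\tilde\beta-\beta^*\|^4\big)^{1/2}\le C\big(m+s\log(eG/s)\big)/\kappa^2 .
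\]
This proves the result when $d<K\ell^3$.

If $d\ge K\ell^3$, then $\log(2/\delta)\le d$. So \eqref{start} still holds, and the proof of Theorem \ref{main} is unchanged. On its event of probability $1-\delta$, both $\tilde\beta$ and $\hat\beta$ are within $p^2$ of $\beta^*$, provided $K$ is large; here we use $\kappa\ge1/p$, $s\lambda^2\le\sqrt K\,m$ and $K\le p$. Thus $\hat\beta'=\hat\beta$ on that event. By the Cauchy--Schwarz inequality, the complement contributes at most $2p^6\delta+Cp^3\sqrt\delta\le C$ to the risk.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appD}

\begin{proof}[Proof of (a)]
We work in the normalized model. Let $S$ consist of the first $s$ groups, arranged in pairs. Take $X^TX$ block diagonal, equal to $\left(\begin{smallmatrix}1&1-\kappa\\1-\kappa&1\end{smallmatrix}\right)\otimes I_d$ on each pair and to the identity elsewhere. Its least eigenvalue is $\kappa$, so both assumptions hold. Even when $S$ is known, the minimax risk is $\tr(X_S^TX_S)^{-1}\ge m/(2\kappa)$.

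Let $\beta^*$ equal $(z,-z)$ on each pair, where $\|z\|=\sqrt m/\kappa$. Then $v=\beta^*/\|\beta^*\|$ satisfies $X^TXv=\kappa v$. The events $\{v^TX^T\xi\le0\}$ and $\{\|X_{S^c}^T\xi\|^2\ge(G-s)d/4\}$ are independent, and each has probability at least $1/2$. Suppose that both occur. Let $b=\beta^*+h$ minimize $\frac12\|y-Xb\|^2+\lambda'\|b\|_{2,1}$, for an arbitrary $\lambda'\ge0$.

If $\lambda'\le\sqrt d/4$, we use the fact that $b_{S^c}$ is obtained by block soft thresholding. This gives
\[
\|h\|\ge\|X_{S^c}^T\xi\|-\lambda'\sqrt{G-s}\ge\tfrac14\sqrt{(G-s)d}\ge\sqrt m/(4\kappa).
\]
If $\lambda'>\sqrt d/4$, we may assume that $\|h\|\le\|z\|/2$, since otherwise there is nothing to prove. For each $g\in S$, the vector $b_g$ is then nonzero, and the cosine of its angle with $\beta^*_g$ is at least $1/2$. Taking the inner product of the optimality conditions with $v$ gives $\kappa v^Th\le v^TX^T\xi-\lambda'\sqrt s/2$. Hence $\|h\|\ge\sqrt m/(8\kappa)$.
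\end{proof}

\begin{proof}[Proof of (b)]
Assume $\sigma=1$. Let $M=\lceil24Nn/\sqrt\kappa\rceil$, and note that $\log M\lesssim u$ because $1/\kappa\le n$.

\emph{A packing.} Form $s$ disjoint blocks of $s$ groups. Draw a unit vector by choosing one group uniformly in each block and filling it with independent symmetric signs times $m^{-1/2}$. Two independent draws $v,v'$ satisfy
\[
\E e^{\pm\sqrt{sm}\,v^Tv'}\le\big(1+(\sqrt e-1)/s\big)^s\le2 .
\]
By a union bound, there are $M$ such vectors whose pairwise inner products are at most $\bar\rho=(2\log M+1)/\sqrt{sm}$ in absolute value. Note that $\bar\rho^2\lesssim c/n$.

\emph{The models.} For each of these vectors $v$, let
\[
x\sim N(0,\Sigma_v),\qquad\Sigma_v=I-(1-\kappa)vv^T,\qquad\beta^*=Av,\qquad A^2=\frac{c\sqrt{sm}}{n\kappa^2u}.
\]
Then $A^2\kappa\le1$. The family in the statement is obtained by halving $x$ and doubling $\beta^*$.

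Before this halving, $\max_g\|X_g\|_{\op}\le\sqrt n+\sqrt d+\sqrt{2\log(20G)}\le2\sqrt n$ with probability at least $0.95$. Gordon's theorem \cite{Go} states that, on a subset of the unit sphere with Gaussian width $W$, a standard Gaussian matrix with $n$ rows has minimal image norm at least $\sqrt{n-1}-W-3$, with probability at least $1-e^{-9/2}$. Vectors in the cone of Assumption \ref{A2} satisfy $\|z\|_{2,1}\le4\sqrt s\|z\|\le4\sqrt{s/\kappa}\,\|\Sigma_v^{1/2}z\|$. So their normalized images under $\Sigma_v^{1/2}$ have width at most $4\sqrt{s/\kappa}\,(\sqrt d+\sqrt{2\log G})$. For $C$ large, it follows that $\|Xz\|^2\ge n\kappa\|z\|^2/4$ on the cone with probability at least $0.98$. After halving $x$, both assumptions hold as stated.

\emph{Correlations.} Let $P_v$ be the law of $(x,\,y/\sqrt{1+A^2\kappa})$, and let $P_0=N(0,I_{p+1})$. With $e$ the last coordinate vector, $P_v=N(0,I+\Delta_v)$, where
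\[
\Delta_v=-(1-\kappa)vv^T+b(ve^T+ev^T),\qquad b^2=\frac{A^2\kappa^2}{1+A^2\kappa}\le\frac\kappa2 .
\]
Since $0\prec I+\Delta_v\prec2I$, a Gaussian integral gives, for $\rho=v^Tv'$,
\[
\chi(v,v'):=\E_0\Big[\frac{dP_v}{dP_0}\frac{dP_{v'}}{dP_0}\Big]-1=\det(I-\Delta_v\Delta_{v'})^{-1/2}-1=\big[(1-b^2\rho)^2-(1-\kappa)^2\rho^2\big]^{-1/2}-1 .
\]
Hence $\chi(v,v)\le\sqrt{2/\kappa}$. For $v\ne v'$ and $c$ small, $|\chi(v,v')|\lesssim b^2\bar\rho+\bar\rho^2\lesssim c/n$, so we may assume $|\chi(v,v')|\le1/(4n)$.

\emph{The oracle.} Answer each query $\phi$ by its mean $\phi_0$ under $P_0$ whenever this answer is valid, and by its true mean otherwise. Suppose that $\phi_0$ is invalid for $P_v$, under which the mean is $\phi_v$. Then
\[
\operatorname{Var}_0\phi\le\phi_0(1-\phi_0)\le\phi_v(1-\phi_v)+|\phi_v-\phi_0|\le2n(\phi_v-\phi_0)^2 .
\]
Suppose that this happens for $k\ge1$ vectors $v$; then $\operatorname{Var}_0\phi>0$. Sum $|\phi_v-\phi_0|=|\E_0[(\frac{dP_v}{dP_0}-1)(\phi-\phi_0)]|$ over these vectors and apply the Cauchy--Schwarz inequality. This gives
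\[
\frac{k^2}{2n}\le k\sqrt{2/\kappa}+\frac{k^2}{4n},\qquad\text{so}\qquad k\le\frac{6n}{\sqrt\kappa}.
\]

Fix the internal randomness of the algorithm. For all but at most $6Nn/\sqrt\kappa\le M/4$ vectors $v$, it receives only the answers $\phi_0$, and so it returns one and the same output. The points $Av$ are more than $A$ apart, so this output is within $A/2$ of at most one of them. The error therefore exceeds $A/2$ for at least half of the vectors. Averaging over the randomness, there is a $v$ for which this happens with probability at least $1/2$. After $\beta^*$ is doubled, the squared error is at least $A^2$, as claimed.
\end{proof}

\end{document}
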